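\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}

\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\sigmax}{\sigma_{\max}}
\newcommand{\taumin}{\tau_{\min}}
\newcommand{\taumax}{\tau_{\max}}

\begin{document}

\title{A short proof of global convergence for\\
  accelerated sequential residual methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated sequential residual methods look for a solution of
$F(x)=0$ by backtracking on both sides of the current iterate, without
derivatives. Birgin and Mart\'{\i}nez proved that, under an angle
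condition, these methods have a limit point that is stationary for the
sum of squares. We give a short proof of their theorem. Two rejected
trial points bracket a line minimizer of a regularized sum of squares,
and the optimality condition at that minimizer yields the result. We
also give short proofs, under weaker hypotheses, of their theorems on
convergence of the whole sequence and on superlinear convergence of
the spectral iteration.
\end{abstract}

\section{Introduction} \label{intro}

Many large nonlinear systems come with a routine that evaluates the
residual, but with no affordable Jacobian. DF-SANE, due to La Cruz,
Mart\'{\i}nez, and Raydan~\cite{lmr}, handles such systems by
searching along the residual and its opposite. Its acceptance test
joins the nonmonotone rule of Grippo, Lampariello, and
Lucidi~\cite{gll} with the tolerances of Li and Fukushima~\cite{lf}.
Birgin and Mart\'{\i}nez~\cite{bm} extended the method by admitting
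any direction with the norm of the residual, and by letting an
acceleration replace the accepted point. Their main convergence
result, \cite[Thm.~3.1]{bm}, gives a stationary limit point of the sum
of squares when $F$ is only continuously differentiable.

The proof in~\cite{bm} follows the usual pattern for derivative-free
line searches; see also~\cite{bmls,dmr,lmr}. It first reduces to the
case of residuals bounded away from zero. It then extracts
subsequences along which the iterates, the directions, and the scaling
factors converge. The rejections on each side are written as
difference quotients, the Mean Value Theorem is applied twice, and the
two limiting inequalities are combined into an orthogonality
relation. Finally, this relation is carried back to the iterates,
where the angle condition applies. When derivatives are Lipschitz
continuous, a quadratic upper bound can be used instead, and
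complexity estimates are available~\cite{dtv,gc}. That route needs
more smoothness than the theorem assumes.

In this work we treat the two rejected points together. They bracket a
line minimizer of a regularized merit function, so an exact
orthogonality relation holds within a single iteration. One inequality
then proves the theorem. There are no difference quotients, no limits
of directions or scaling factors, and no lower bound on the residuals.
Bracketing a minimizer by three points is classical in univariate
minimization~\cite{brent}, and derivative-free tests with a quadratic
term go back at least to~\cite{dgg}. Our contribution is to read the
failed tests of~\cite{bm} as such a bracket.

Section~\ref{algorithm} states the algorithm. Section~\ref{global}
proves the main theorem and its two companions, numbered as
in~\cite{bm}. Section~\ref{extensions}, which those proofs do not use,
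shows that further hypotheses can be dropped. Conclusions are drawn in
Section~\ref{conclusions}.\\

\noindent
\textbf{Notation.} We use the Euclidean inner product and norm, and
$\N$ includes $0$. The Jacobian of $F$ is $J$, and we write
\[
f(x) = \tfrac12 \|F(x)\|^2, \qquad g(x) = \nabla f(x) = J(x)^T F(x).
\]
For an infinite set $K \subset \N$, a limit ``along $K$'' is a limit
as $k \to \infty$ with $k \in K$.

\section{Accelerated sequential residual methods} \label{algorithm}

Let $F:\R^n \to \R^n$ be continuous. The following method for solving
$F(x)=0$ is Algorithm~2.1 of~\cite{bm}, with its two trial steps
written as one.\\

\noindent
\textbf{Algorithm~\ref{algorithm}.1.} The data are $x^0 \in \R^n$,
$\gamma \in (0,1)$, $0<\sigmin<\sigmax<\infty$,
$0<\taumin<\taumax<1$, an integer $M \geq 1$, and positive numbers
$\eta_k \to 0$. For $k=0,1,2,\dots$, do the following.

\begin{description}
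\item[Step 1.] Stop if $F(x^k)=0$.
\item[Step 2.] Pick $\sigma_k$ and $v^k$ with $\sigmin \leq |\sigma_k|
  \leq \sigmax$ and $\|v^k\|=\|F(x^k)\|$, and put
  \[
  \bar f_k = \max\{ f(x^j) \;|\; j \in \N,\ k-M < j \leq k \}.
  \]
  \begin{description}
  \item[Step 2.1.] Start with $\alpha_+=\alpha_-=1$.
  \item[Step 2.2.] Submit $(\alpha,d)=(\alpha_+,-\sigma_k v^k)$ and
    then $(\alpha,d)=(\alpha_-,\sigma_k v^k)$ to the test
    \begin{equation} \label{test}
    f(x^k+\alpha d) \leq \bar f_k + \eta_k - \gamma \alpha^2 f(x^k).
    \end{equation}
    As soon as one of them passes, call it $(\alpha_k,d^k)$ and go to
    Step~3.
  \item[Step 2.3.] If both are rejected, multiply each of $\alpha_+$
    and $\alpha_-$ by its own factor in $[\taumin,\taumax]$ and return
    to Step~2.2.
  \end{description}
\item[Step 3.] Take as $x^{k+1}$ any point with $f(x^{k+1}) \leq
  f(x^k+\alpha_k d^k)$.
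\end{description}

Step~2 is finite, since continuity and $\eta_k>0$ make~(\ref{test})
true for all small $\alpha$. The freedom in Step~3 accommodates the
secant acceleration of~\cite{bm}, whose form plays no role below.

\section{Global convergence} \label{global}

We first check that the iterates stay in a level set. For this we use
the standard device of adding the tail of a series to restore
monotonicity.

\begin{lem} \label{monotone}
If $\eta = \sum_{k=0}^\infty \eta_k < \infty$, then $V_k = \bar f_k +
\sum_{j=k}^\infty \eta_j$ is nonincreasing. In particular, $f(x^k)
\leq V_k \leq V_0 = f(x^0)+\eta$.
\end{lem}

\begin{pro}
By~(\ref{test}) and Step~3, $f(x^{k+1}) \leq \bar f_k+\eta_k$. Every
other value that enters $\bar f_{k+1}$ also enters $\bar f_k$. Hence
$\bar f_{k+1} \leq \bar f_k+\eta_k$.
\end{pro}

The main theorem follows, with the hypotheses and conclusions
of~\cite[Thm.~3.1]{bm}.

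\begin{teo} \label{main}
Let $F$ be continuously differentiable, let $\eta = \sum_{k=0}^\infty
\eta_k$ be finite, and let $\{x \in \R^n \;|\; f(x) \leq
f(x^0)+\eta\}$ be bounded. Suppose that a run of
Algorithm~\ref{algorithm}.1 falls in one of these cases:
\begin{enumerate}
\item It stops at Step~1.
\item $F(x^k) \to 0$ along an infinite set $K$.
\item $\alpha_k \to 0$ along an infinite set $K$ and, for some
  $\omega>0$ and all $k \in K$,
  \begin{equation} \label{angle}
  |\langle v^k, g(x^k) \rangle| \geq \omega \|v^k\| \, \|g(x^k)\|.
  \end{equation}
\end{enumerate}
Then, for each $\varepsilon>0$, some iterate satisfies $\|g(x^k)\|
\leq \varepsilon$. If the run is infinite, it has a limit point $x_*$
with $g(x_*)=0$.
\end{teo}

\begin{pro}
In Case~1, $g$ vanishes at the last iterate. Otherwise, the iterates
are bounded by Lemma~\ref{monotone}, and we may shrink $K$ so that
$x^k \to x_*$ along $K$. As $g$ is continuous, it suffices to show
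that $g(x_*)=0$. In Case~2 this follows from $F(x_*)=0$.

In Case~3, put
\[
p_k(z) = f(z) + \frac{\lambda}{2} \|z-x^k\|^2, \qquad
\lambda = \gamma/\sigmin^2.
\]
A trial point $z=x^k+\alpha d$ has $\|z-x^k\|^2 = 2\alpha^2\sigma_k^2
f(x^k)$. So, if it is rejected,
\begin{equation} \label{higher}
p_k(z) \geq f(z) + \gamma\alpha^2 f(x^k) > \bar f_k + \eta_k
\geq f(x^k) = p_k(x^k).
\end{equation}

Let $m_k$ count the executions of Step~2.3 at iteration $k$. Since
$\alpha_k \geq \taumin^{m_k}$, we have $m_k \to \infty$ along $K$. For
large $k \in K$, take the two rejected points that caused the last
execution. The segment joining them is parallel to $v^k$, contains
$x^k$, and has length at most $2\taumax^{m_k-1}\sigmax\|F(x^k)\|$,
which tends to zero along $K$.

Let $z^k$ minimize $p_k$ on this segment. By~(\ref{higher}), $z^k$ is
not an endpoint, so $\langle v^k, \nabla p_k(z^k) \rangle = 0$. As
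$v^k \neq 0$, (\ref{angle}) and the Cauchy--Schwarz inequality give
\[
\omega \|g(x^k)\|
\leq \frac{|\langle v^k, g(x^k)-\nabla p_k(z^k) \rangle|}{\|v^k\|}
\leq \| g(x^k)-g(z^k)-\lambda(z^k-x^k) \|.
\]
Both $x^k$ and $z^k$ tend to $x_*$ along $K$, so the right-hand side
tends to zero. Thus $g(x_*)=0$.
\end{pro}

\noindent
\textbf{Remark.} The proof applies to every limit point of
$\{x^k\}_{k \in K}$. If $\|F(x^k)\|$ is bounded by a constant multiple
of $\|g(x^k)\|$, or if $J(x_*)$ is nonsingular, then also $F(x_*)=0$.
This gives Corollaries~3.1 and~3.2 of~\cite{bm}.\\

We turn to convergence of the whole sequence. The next assumption,
taken from~\cite{bm}, limits the length of accelerated steps.

\begin{assump} \label{steps}
There is $c>0$ such that $\|x^{k+1}-x^k\| \leq c\|F(x^k)\|$ for every
$k$ with $x^{k+1} \neq x^k+\alpha_k d^k$.
\end{assump}

Theorem~\ref{whole} contains~\cite[Thm.~3.2]{bm}, which also assumes a
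uniform bound on $J^{-1}$ and uniform continuity of $F$ along the
iterates. As in~\cite[Lemma~3.3]{bm}, we propagate a small residual
through $M$ consecutive iterates; the monotonicity of $V_k$ replaces
the remaining inductions of that lemma. The final step is the familiar
argument for isolated limit points; compare~\cite[Lemma~4.10]{ms}.

\begin{teo} \label{whole}
In the setting of Theorem~\ref{main}, suppose that the run is
infinite, Assumption~\ref{steps} holds, and $J$ is nonsingular
everywhere. Then $\{x^k\}$ converges to a zero of $F$.
\end{teo}

\begin{pro}
Let $x_*$ be the limit point given by Theorem~\ref{main}. Since
$J(x_*)$ is nonsingular, $x_*$ is a zero of $F$, and it is the only
zero in some closed ball $B$ centered at $x_*$. Every step has length
at most $\max\{c,\sigmax\}\|F(x^k)\|$. Hence, for any infinite set
$L \subset \N$,
\begin{equation} \label{shift}
x^k \to x_* \mbox{ along } L \quad \Longrightarrow \quad
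x^{k+1} \to x_* \mbox{ along } L.
\end{equation}
Applying~(\ref{shift}) $M-1$ times shows that $\bar f_k$, and
therefore $V_k$, tends to zero along a subsequence. By
Lemma~\ref{monotone}, $f(x^k) \leq V_k \to 0$ along the whole
sequence.

Now take the infinite set $L=\{k \;|\; x^k \in B\}$. Each limit point
of $\{x^k\}_{k \in L}$ is a zero in $B$, so $x^k \to x_*$ along $L$.
By~(\ref{shift}), $k+1 \in L$ for all large $k \in L$. Thus $L$
contains all large integers.
\end{pro}

The last result of this section concerns the spectral iteration. Write
$s^k=x^{k+1}-x^k$ and $y^k=F(x^{k+1})-F(x^k)$. As in Assumption~C
of~\cite{bm}, we suppose that eventually the first spectral trial
point is accepted and no acceleration is made.

\begin{assump} \label{spectral}
For all large $k$, $s^k=-\sigma_k F(x^k)$ and $\sigma_{k+1} \langle
s^k,y^k \rangle = \|s^k\|^2$.
\end{assump}

Theorem~3.3 of~\cite{bm} is proved there through the Dennis--Mor\'e
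condition~\cite{dm}, with $J$ Lipschitz continuous and $J(x_*)$
nonsingular. The scalar identity~(\ref{identity}) below makes that
condition and both hypotheses unnecessary.

\begin{teo} \label{super}
Consider an infinite run that satisfies Assumption~\ref{spectral},
with $x^k \to x_*$ and $s^k/\|s^k\| \to s$. Suppose that $F$ is
differentiable on a convex set containing the iterates, and that $J$
is defined and continuous at $x_*$. Then $\langle s^k,y^k
\rangle/\|s^k\|^2 \to s^T J(x_*) s$, $F(x_*)=0$, and the convergence
is $Q$-superlinear.
\end{teo}

\begin{pro}
Throughout, $k$ is large. Since $F(x^k)=-s^k/\sigma_k \to 0$, we have
$F(x_*)=0$. By the Mean Value Theorem, $\langle s^k,y^k \rangle =
\langle s^k,J(\xi^k)s^k \rangle$ for some $\xi^k$ between $x^k$ and
$x^{k+1}$. Therefore
\[
1/\sigma_{k+1} = \langle s^k,y^k \rangle/\|s^k\|^2 \to s^T J(x_*) s.
\]
This limit is nonzero because $|\sigma_k| \leq \sigmax$, so
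$\sigma_{k+1}/\sigma_k \to 1$. Substituting $y^k = s^k/\sigma_k -
s^{k+1}/\sigma_{k+1}$ in Assumption~\ref{spectral} gives
\begin{equation} \label{identity}
\frac{\|s^{k+1}\|}{\|s^k\|}
\left\langle \frac{s^k}{\|s^k\|}, \frac{s^{k+1}}{\|s^{k+1}\|}
\right\rangle = \frac{\sigma_{k+1}}{\sigma_k} - 1.
\end{equation}
The inner product tends to $1$, and hence $\|s^{k+1}\|/\|s^k\| \to 0$.
Comparison with a geometric series yields $\|x^{k+1}-x_*\| \leq
\sum_{j>k}\|s^j\| = o(\|s^k\|)$. It follows that $\|x^k-x_*\| =
(1+o(1))\|s^k\|$, and so $\|x^{k+1}-x_*\| = o(\|x^k-x_*\|)$.
\end{pro}

\section{Extensions} \label{extensions}

Here we show that the requirement $\alpha_k \to 0$ can be deleted from
Case~3 of Theorem~\ref{main}. The tool is the backward induction
of~\cite{gll}. Applied to function values only, it needs no control on
the accelerated steps. An analogous statement for $M=1$
is~\cite[Lemma~2.2]{bmls}.

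\begin{lem} \label{values}
If $\sum_{k=0}^\infty \eta_k<\infty$ and the run is infinite and
bounded, then $f(x^k)$ converges to some $f_* \geq 0$ and $\alpha_k^2
f(x^k) \to 0$.
\end{lem}

\begin{pro}
By Lemma~\ref{monotone}, $\bar f_k$ has a limit $f_* \geq 0$. Call an
infinite set $L \subset \N$ \emph{good} if $f(x^{k+1}) \to f_*$ along
$L$. Along a good set,
\begin{equation} \label{small}
\gamma\alpha_k^2 f(x^k) \leq \bar f_k+\eta_k-f(x^{k+1}) \to 0,
\end{equation}
so $\alpha_k d^k \to 0$. Since $f$ is uniformly continuous on bounded
sets, along $L$ we get
\[
f(x^{k+1}) \leq f(x^k+\alpha_k d^k) = f(x^k)+o(1) \leq \bar f_k+o(1).
\]
Thus $f(x^k) \to f_*$ along $L$; that is, $(L-1) \cap \N$ is also
good.

For each $i \in \N$, choose $k_i \in \{i,\dots,i+M-1\}$ with
$f(x^{k_i+1})=\bar f_{i+M}$. The indices $k_i$ form a good set $L$,
and the $M$ good sets $(L-j) \cap \N$, $0 \leq j<M$, cover $\N$. Hence
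$\N$ is good, and~(\ref{small}) holds along $\N$.
\end{pro}

\begin{coro} \label{angleonly}
Let $F$, $\{\eta_k\}$, and the level set be as in Theorem~\ref{main}.
If~(\ref{angle}) holds with a fixed $\omega>0$ on an infinite set $K$,
then $g(x^k) \to 0$ along $K$.
\end{coro}

\begin{pro}
By Lemma~\ref{values}, $K$ satisfies Case~2 of Theorem~\ref{main} if
$f_*=0$, and Case~3 if $f_*>0$. So $g$ vanishes at every limit point
of the bounded sequence $\{x^k\}_{k \in K}$.
\end{pro}

\noindent
\textbf{Remark 1.} In the randomized implementation of~\cite{bm}, a
step below a positive threshold triggers a new search along a
uniformly random direction, and the threshold is lowered only after
such a draw. Corollary~\ref{angleonly} lets us analyze this rule
without conditioning on the resulting step being small, which could
bias the direction. Given the past, each draw satisfies~(\ref{angle})
for $\omega=1/2$ with probability at least some $q=q(n)>0$. For each
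$j$, the probability that draws $j+1,\dots,j+N$ all occur and all fail
is at most $(1-q)^N$. So, almost surely, an infinite run either
satisfies~(\ref{angle}) infinitely often or makes finitely many draws.
In the latter case $\alpha_k$ is bounded away from zero, and $f_*=0$
by Lemma~\ref{values}. In both cases there is a stationary limit
point.\\

\noindent
\textbf{Remark 2.} If $J^{-1}$ is uniformly bounded, as
in~\cite[Thm.~3.2]{bm}, then Assumption~\ref{steps} can be removed
from Theorem~\ref{whole}. Indeed, Theorem~\ref{main} gives a limit
point that is a zero, so $F(x^k) \to 0$ by Lemma~\ref{values}.
Hadamard's theorem~\cite[5.3.10]{or} states that a continuously
differentiable map $F:\R^n \to \R^n$ whose inverse Jacobian exists and
is uniformly bounded on $\R^n$ is a homeomorphism onto $\R^n$. Hence
$x^k \to F^{-1}(0)$.

\section{Conclusions} \label{conclusions}

The global convergence theorem of Birgin and Mart\'{\i}nez follows
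from one fact about their line search: a rejection on both sides of
$x^k$ brackets a line minimizer of $f(z)+\frac{\lambda}{2}
\|z-x^k\|^2$. Convergence of the whole sequence then comes from the
monotonicity of $V_k$, and the superlinear result for the spectral
iteration comes from the identity~(\ref{identity}).

These arguments cover every acceleration allowed by Step~3, and for
that reason they do not explain the speed of the secant acceleration.
Its rate is studied in~\cite[Thm.~4.1]{bm} under hypotheses on the
generated secant matrices. Replacing those hypotheses by conditions on
$F$ is a natural subject for further work.

\end{document}
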